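\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,dsfont}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=magenta]{hyperref}

\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\id}{\mathds{1}}
\newcommand{\OC}{\mathcal{O}}
\newcommand{\NC}{\mathcal{N}}
\newcommand{\kb}[2]{|#1\rangle\langle #2|}

\title{One integration by parts shows that Haar random\\
quantum neural networks are Gaussian}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Garc\'ia-Mart\'in, Larocca and Cerezo proved that the outputs of Haar random
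unitary and orthogonal Quantum Neural Networks (QNNs) become Gaussian processes
as the Hilbert space dimension $d$ grows. Their proof evaluates all moments by
Weingarten calculus, with separate arguments for the two groups and for three
kinds of datasets. Here we derive all these cases from one integration by parts.
Since the observable squares to the identity, the outputs obey the Gaussian
integration by parts formula up to a remainder built from squared entries of a
unitary matrix. The remainder is small because the rows of that matrix are unit
vectors. The proof needs no Haar integration formula, concentration inequality
or normal approximation theorem. It covers mixed states and moments of all
orders, with explicit errors. Finally, we use the same identity to resolve the
small negative correlations between orthogonal inputs, and to show that every
linear combination of outputs is within $\OC(1/d)$ of a Gaussian in total
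variation.
\end{abstract}

A wide neural network with independent random weights behaves like a Gaussian
Process (GP)~\cite{neal,lee}. This reduces many questions about the network to
questions about a covariance kernel. Garc\'ia-Mart\'in, Larocca and
Cerezo~\cite{glc} established a quantum counterpart, in which the network is a
Haar random unitary or orthogonal matrix, the inputs are quantum states, and the
outputs are expectation values of a Pauli-like observable. Related limits have
since been obtained for symplectic circuits~\cite{symplectic}, for matchgate
circuits~\cite{matchgate} and, in terms of Wishart processes, for more general
Quantum Neural Networks (QNNs)~\cite{anschuetz}.

The entries of a Haar random matrix are dependent, and earlier proofs deal with
this in two main ways. The first is to compute moments. Ref.~\cite{glc} inverts
asymptotically the Gram matrices of the symmetric group and of the Brauer
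algebra, finds the dominant diagrams for each kind of dataset, and concludes
with Carleman's condition. Collins and Stolz~\cite{cs} had obtained a joint
Gaussian limit for the same random matrices (their classes AIII and BDI) from the
cumulant estimates of Ref.~\cite{csniady}; see also Ref.~\cite{salvia}. The
second way is Stein's method, with which E.~and M.~Meckes~\cite{mm} proved a
quantitative multivariate limit for Haar conjugates of a general Hermitian
matrix. Theirs is the earlier work closest to ours. That route rests on an
abstract approximation theorem for exchangeable pairs. To apply it, one computes
a conditional covariance from Haar integrals of low degree, and then shows that
this random covariance concentrates.

In this work we give a proof that needs none of these steps. For an observable
with $O^2=\id$, the random covariance splits into the desired kernel, which is
deterministic, and a remainder which for any two states has a fixed sign. It is
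then enough to know the \emph{mean} of the remainder, and this follows from the
normalization of the rows of a unitary matrix. The two groups differ by a factor
of two in one line, and the overlaps between the states play no role in the
estimates. We recover Theorems~1--3 of Ref.~\cite{glc} together with the moment
asymptotics on which they are based.

The general techniques are not ours. Infinitesimal rotations were used for normal
approximation by Stein~\cite{stein} and E.~Meckes~\cite{meckes-linear}. Our basic
identity is a Schwinger--Dyson equation (compare Ref.~\cite{cgm}). It expresses
that the outputs are Laplace eigenfunctions on a Grassmannian, and the link
between eigenfunctions and normality is due to E.~Meckes~\cite{meckes-eigen}. The
use of a differential equation for the characteristic function goes back to
Tikhomirov~\cite{tikhomirov}. Our contribution is the short derivation, the
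removal of the concentration step, and the resulting error bounds.

\section{Gaussian processes and the large-$d$ limit}

A family of random variables is a GP if each finite subfamily is jointly
Gaussian. The odd moments of a centered Gaussian vector $Z\sim\NC(0,\Sigma)$
vanish, and its even moments are given by Isserlis' formula~\cite{isserlis},
\begin{equation}\label{eq:isserlis}
\E[Z_{j_1}\cdots Z_{j_k}]=\sum_{\pi\in T_k}\prod_{\{t,u\}\in\pi}\Sigma_{j_tj_u}\,,
\end{equation}
where $T_k$ is the set of partitions of $\{1,\dots,k\}$ into pairs. The outputs
of a QNN tend to zero as $d$ grows, so a limit statement must refer to
standardized variables. We ask for agreement in three senses at once.

\begin{definition}[Asymptotic GP]\label{def:gp}
Fix $m$. Let $\mathscr{C}=(C_1,\dots,C_m)$ be a centered random vector and let
$Z\sim\NC(0,\Sigma)$, both depending on $d$, with all $\Sigma_{jj}>0$. Put
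$\hat C_j=C_j/\sqrt{\Sigma_{jj}}$ and $\hat Z_j=Z_j/\sqrt{\Sigma_{jj}}$. We say
that $\mathscr{C}$ forms a GP with covariance $\Sigma$ in the large-$d$ limit if
\begin{itemize}
\item[(a)] $\E[C_jC_l]=(1+o(1))\Sigma_{jl}$ for all $j,l$;
\item[(b)] $\E[e^{i\xi\cdot\hat C}]-\E[e^{i\xi\cdot\hat Z}]\to0$ for all
$\xi\in\mathbb{R}^m$;
\item[(c)] $\E[\hat C_{j_1}\cdots\hat C_{j_k}]-\E[\hat Z_{j_1}\cdots\hat Z_{j_k}]\to0$
for all $k$ and all $j_1,\dots,j_k$.
\end{itemize}
\end{definition}

Correlation matrices form a compact set. Hence (b), with L\'evy's continuity
theorem applied along subsequences, gives $\E[h(\hat C)]-\E[h(\hat Z)]\to0$ for
every bounded continuous $h$. When the correlation matrix of $Z$ converges, this
is ordinary convergence in distribution.

\section{Haar random QNNs are asymptotically Gaussian}

We work in the setting of Ref.~\cite{glc}. Let $U$ be Haar random in
$G=\mathbb{U}(d)$ or $G=\mathbb{O}(d)$, and set
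\[
\kappa=1\ \text{ for }\mathbb{U}(d)\,,\qquad \kappa=2\ \text{ for }\mathbb{O}(d)\,.
\]
Fix a Hermitian observable $O$ with $\Tr[O]=0$ and $O^2=\id$, so that $d$ is
even. When $G=\mathbb{O}(d)$, the observable and the states are assumed real, as
in Ref.~\cite{glc}, and so are all operators $A$, vectors and bases below. For a
Hermitian operator $A$ we write
\begin{equation}
X=U^\dagger OU\,,\qquad C(A)=\Tr[UAU^\dagger O]=\Tr[AX]\,,\qquad
W(A)=\sqrt{d/\kappa}\;C(A)\,.
\end{equation}
The outputs of the QNN on states $\rho_1,\dots,\rho_m$ form the vector
$\mathscr{C}=(C(\rho_1),\dots,C(\rho_m))$. We use three facts about the Hermitian
matrix $X$: it is traceless, $X^2=\id$, and its law is invariant under
conjugation by $G$.

\subsection{Integration by parts at finite $d$}

Let $F$ be a continuously differentiable, complex-valued function on Hermitian
matrices. We denote by $D_YF$ its derivative at $X$ in the direction $Y$, extended
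complex-linearly to all matrices $Y$. Our results all come from the following
identity.

\begin{lemma}\label{lem:ibp}
For every such $F$ and every Hermitian $A$,
\begin{equation}\label{eq:ibp}
\E[C(A)F(X)]=\frac{\kappa}{d}\,\E[D_{A-XAX}F]\,.
\end{equation}
\end{lemma}

In particular, for $W=W(A)$ and $F=f(W)$ we get
\begin{equation}\label{eq:stein}
\E[Wf(W)]=\E\big[(\Tr[A^2]-R)f'(W)\big]\,,\qquad R=\Tr[AXAX]\,.
\end{equation}
Without $R$, this is the equation that characterizes a centered Gaussian of
variance $\Tr[A^2]$. The next lemma shows that $R$ is small. It also gives the
exact covariance found in Ref.~\cite{glc}. Here $\|A\|_1$ is the trace norm.

\begin{lemma}\label{lem:cov}
For Hermitian $A$ and $B$ we have $\E|R|\leq2\|A\|_1^2/d$, $\;\E[C(A)]=0$, and
\begin{equation}\label{eq:cov}
\E[C(A)C(B)]=\frac{\kappa d}{(d-1)(d+\kappa)}
\left(\Tr[AB]-\frac{\Tr[A]\Tr[B]}{d}\right).
\end{equation}
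\end{lemma}

Choosing $F$ to be an exponential now controls the distribution, and choosing it
to be a product controls the moments.

\begin{lemma}\label{lem:char}
For every Hermitian $A$,
\begin{equation}
\Big|\E[e^{iW(A)}]-e^{-\Tr[A^2]/2}\Big|\leq\frac{\|A\|_1^2}{d}\,.
\end{equation}
\end{lemma}

\begin{lemma}\label{lem:moments}
Let $\rho_1,\dots,\rho_k$ be any states, with repetitions allowed. If $k$ is odd,
then $\E[W(\rho_1)\cdots W(\rho_k)]=0$. If $k$ is even, then
\begin{equation}\label{eq:moments}
\Bigg|\E[W(\rho_1)\cdots W(\rho_k)]
-\sum_{\pi\in T_k}\prod_{\{t,u\}\in\pi}\Tr[\rho_t\rho_u]\Bigg|
\leq\frac{2(2k)^{k/2+1}}{d}\,.
\end{equation}
\end{lemma}

When all overlaps are in $\Omega(1/\poly(\log d))$, the error in
Eq.~\eqref{eq:moments} is negligible relative to the sum, for fixed $k$ and even
for $k\in\OC(\log\log d)$. This is Lemma~2 of Ref.~\cite{glc}.

\subsection{Positively correlated, uncorrelated and negatively correlated GPs}

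We can now state the main theorem. Its first assertion consists of Theorems~1--3
of Ref.~\cite{glc}. The notation $\widetilde{\OC}$ hides powers of $\log d$.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|c|}\hline
Overlaps for all $j\neq l$ & $\Sigma_{jl}$ for $j\neq l$ & Correlation
& In Ref.~\cite{glc}\\\hline\hline
$\Tr[\rho_j\rho_l]\in\Omega(1/\poly(\log d))$ & $\kappa\Tr[\rho_j\rho_l]/d$
& Positive & Theorem 1\\\hline
$\Tr[\rho_j\rho_l]=1/d$ & $0$ & Null & Theorem 2\\\hline
$\Tr[\rho_j\rho_l]=0$ & $-\kappa/d^2$ & Negative & Theorem 3\\\hline
\end{tabular}
\caption{\textbf{The three kinds of datasets.} In every row the diagonal entries
are $\Sigma_{jj}=\kappa\Tr[\rho_j^2]/d$.}
\label{tab:cases}
\end{table}

\begin{theorem}\label{th:main}
Fix $m$, and let $\rho_1,\dots,\rho_m$ be states whose smallest purity
$p=\min_j\Tr[\rho_j^2]$ is in $\Omega(1/\poly(\log d))$. If the overlaps satisfy
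the condition in a row of Table~\ref{tab:cases}, then $\mathscr{C}$ forms a GP in
the large-$d$ limit, with mean zero and the covariance of that row. The errors in
Definition~\ref{def:gp} are all in $\widetilde{\OC}(1/d)$.

For arbitrary overlaps, (b) and (c) hold with
$\Sigma_{jl}=\kappa\Tr[\rho_j\rho_l]/d$, and (b) only requires $dp\to\infty$.
\end{theorem}

Complete proofs of Lemmas~\ref{lem:ibp}--\ref{lem:moments} and of
Theorem~\ref{th:main} are in the Methods. The next two results are complements,
on which Theorem~\ref{th:main} does not depend. They are proved in the
Supplemental Information (SI).

\subsection{Small moments of negatively correlated GPs}

For orthogonal states, many even standardized moments tend to zero.
Ref.~\cite{glc} shows, from the fine asymptotics of the Weingarten function, that
their leading terms are nevertheless Gaussian. This also follows from
Lemma~\ref{lem:ibp}.

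\begin{theorem}\label{th:small}
Let $\rho_1,\dots,\rho_m$ be mutually orthogonal states, and let
$Z\sim\NC(0,\Sigma)$ with $\Sigma$ as in the last row of Table~\ref{tab:cases}.
Let $k$ be even, and suppose that exactly $2s$ labels occur an odd number of
times among $j_1,\dots,j_k$. Then
\begin{equation}\label{eq:small}
\E[C(\rho_{j_1})\cdots C(\rho_{j_k})]
=\E[Z_{j_1}\cdots Z_{j_k}]+\OC(d^{-k/2-s-1})\,,
\end{equation}
with a constant depending only on $k$. If $p\in\Omega(1/\poly(\log d))$, the ratio
of the two moments is $1+\widetilde{\OC}(1/d)$.
\end{theorem}

\subsection{Linear combinations of QNN outputs}

A real linear combination of outputs equals $C(A)$ with $A=\sum_jc_j\rho_j$. If
the number of states is comparable to $d$, the negative correlations add up and
can change the variance at leading order. In the extreme case $A\propto\id$,
discussed in Ref.~\cite{glc}, $C(A)$ vanishes identically. In every other case it
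is close to a nondegenerate Gaussian, whatever the number, purities and overlaps
of the states.

\begin{theorem}\label{th:tv}
There is an absolute constant $c$ such that, for every Hermitian $A$ that is not a
multiple of $\id$, the law of $C(A)$ is within total variation distance $c/d$ of
$\NC(0,\Var[C(A)])$.
\end{theorem}

\section{Discussion and outlook}

We have traced the Gaussian behavior of Haar random QNNs to the two terms of
$A-XAX$ in Lemma~\ref{lem:ibp}. The first produces the fidelity kernel
$\Tr[\rho\rho']$. The second produces $\Tr[\rho X\rho'X]$, an average of
transition probabilities of size $1/d$. Its mean accounts for the negative
correlations between orthogonal states, and its size bounds the deviation from
Gaussianity.

Each hypothesis on the observable has a visible role. Tracelessness isolates
$C(A)$ on the left of Eq.~\eqref{eq:ibp}, and $O^2=\id$ makes the leading term on
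the right deterministic. For a general spectrum that term involves the random
matrix $X^2$, and one has to control its fluctuations. That more general case,
which we do not treat, is the subject of Ref.~\cite{mm}. It would be interesting
to know whether a similar identity shortens the moment calculations for
symplectic and matchgate circuits~\cite{symplectic,matchgate}.

\section{Methods}

Throughout, $\lambda_1,\dots,\lambda_d$ are the eigenvalues of $A$, and
$X_{ab}=\langle a|X|b\rangle$ are the entries of $X$ in a corresponding
orthonormal eigenbasis.

\subsection{Proof of Lemma~\ref{lem:ibp}}

Let $H$ be continuously differentiable and let $K$ belong to the Lie algebra of
$G$. By invariance, $\E[H(e^{\theta K}Xe^{-\theta K})]$ does not depend on
$\theta$. Since $X$ is bounded, we may differentiate at $\theta=0$ to get
\[
\E[D_{[K,X]}H]=0\,.
\]
By linearity this holds for all $K$ in the complex span of the Lie algebra. For
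$a\neq b$, it therefore holds for
\[
K_{ab}=\kb{a}{b}\ \text{ if }G=\mathbb{U}(d)\,,\qquad
K_{ab}=\kb{a}{b}-\kb{b}{a}\ \text{ if }G=\mathbb{O}(d)\,.
\]
In both cases the $(a,b)$ entry of $[K_{ab},X]$ is $X_{bb}-X_{aa}$. Taking
$H=X_{ab}F$, the product rule gives
\[
\E[(X_{aa}-X_{bb})F]=\E[X_{ab}\,D_{[K_{ab},X]}F]\,.
\]
Multiply by $\lambda_a-\lambda_b$ and sum over all ordered pairs $a\neq b$. As
$\Tr[X]=0$, the left side becomes $2d\,\E[C(A)F]$. On the right we have
$\sum_{a\neq b}(\lambda_a-\lambda_b)X_{ab}K_{ab}=\kappa[A,X]$, where for
$\mathbb{O}(d)$ we use that $[A,X]$ is antisymmetric. The right side thus becomes
$\kappa\,\E[D_{[[A,X],X]}F]$. Finally, $X^2=\id$ gives $[[A,X],X]=2(A-XAX)$.\qed

\subsection{Proof of Lemma~\ref{lem:cov}}

Lemma~\ref{lem:ibp} with $F=1$ gives $\E[C(A)]=0$, and with $F=C(A)$ it gives
\begin{equation}\label{eq:R}
\E[C(A)^2]=\frac{\kappa}{d}\big(\Tr[A^2]-\E[R]\big)\,,\qquad\text{where}\quad
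R=\sum_{a,b}\lambda_a\lambda_b|X_{ab}|^2\,.
\end{equation}
Permutations of the basis belong to $G$, so $\alpha=\E[X_{aa}^2]$ and
$\beta=\E|X_{ab}|^2$ do not depend on $a\neq b$. For the operator $\kb{a}{a}$,
Eq.~\eqref{eq:R} reads $\alpha=\frac{\kappa}{d}(1-\alpha)$. The rows of $X$ are
unit vectors, so $\alpha+(d-1)\beta=1$. Hence
\[
\alpha=\frac{\kappa}{d+\kappa}\leq\frac2d\,,\qquad
\beta=\frac{d}{(d-1)(d+\kappa)}\leq\frac2d\,,
\]
and $\E|R|\leq\frac2d\sum_{a,b}|\lambda_a\lambda_b|=2\|A\|_1^2/d$. Moreover,
$\E[R]=(1-d\beta)\Tr[A^2]+\beta\Tr[A]^2$. Inserting this in Eq.~\eqref{eq:R} and
polarizing gives Eq.~\eqref{eq:cov}.\qed

\subsection{Proof of Lemma~\ref{lem:char}}

Let $v=\Tr[A^2]$ and $\varphi(\theta)=\E[e^{i\theta W}]$. Equation~\eqref{eq:stein}
with $f(x)=e^{i\theta x}$ says that
$\varphi'(\theta)+v\theta\varphi(\theta)=\theta\,\E[Re^{i\theta W}]$. Multiplying by
$e^{v(\theta^2-1)/2}$ and integrating over $[0,1]$, we find
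\[
\big|\varphi(1)-e^{-v/2}\big|
=\left|\int_0^1\theta\,e^{v(\theta^2-1)/2}\,\E[Re^{i\theta W}]\,\mathrm{d}\theta\right|
\leq\frac{\E|R|}{2}\leq\frac{\|A\|_1^2}{d}\,,
\]
where the last step is Lemma~\ref{lem:cov}.\qed

\subsection{Proof of Lemma~\ref{lem:moments}}

The operators $O$ and $-O$ have the same eigenvalues with the same
multiplicities, so they are conjugate under $G$. Thus $X$ and $-X$ have the same
law, and the odd moments vanish.

Let $k\geq2$ be even and write $W_t=W(\rho_t)$. Lemma~\ref{lem:ibp} with
$A=\rho_1$ and $F=W_2\cdots W_k$ gives
\begin{equation}\label{eq:recursion}
\E[W_1\cdots W_k]=\sum_{t=2}^k\E\Bigg[\big(\Tr[\rho_1\rho_t]
-\Tr[\rho_1X\rho_tX]\big)\prod_{u\neq1,t}W_u\Bigg].
\end{equation}
The sum over pairings in Eq.~\eqref{eq:moments} satisfies the same recursion
without the second trace, as one sees by choosing the partner $t$ of the index
$1$. It remains to bound the extra terms.

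By the Cauchy--Schwarz inequality, $|R|\leq\Tr[A^2]$. So Eq.~\eqref{eq:stein}
gives $\E[W^k]\leq2(k-1)\Tr[A^2]\,\E[W^{k-2}]$, and by iteration
$\|W(A)\|_{L^k}^2\leq2k\Tr[A^2]$. For unit vectors $\psi,\phi$, write
$\kb{\phi}{\psi}=A_1+iA_2$ with $A_1,A_2$ Hermitian. Then
$\Tr[A_1^2]+\Tr[A_2^2]=1$ and $|\langle\psi|X|\phi\rangle|^2=C(A_1)^2+C(A_2)^2$.
(For $\mathbb{O}(d)$, $A_1$ is real and the second term is zero.) Therefore
\begin{equation}\label{eq:entry}
\big\|\,|\langle\psi|X|\phi\rangle|^2\,\big\|_{L^{k/2}}\leq\frac{4k}{d}\,.
\end{equation}
The same bound holds for $\Tr[\rho_1X\rho_tX]$, which is a convex combination of
such squares. By H\"older's inequality, each extra term in
Eq.~\eqref{eq:recursion} is at most $\frac{4k}{d}(2k)^{k/2-1}=2(2k)^{k/2}/d$ in
modulus. If $\varepsilon_k$ is the supremum over states of the left side of
Eq.~\eqref{eq:moments}, we obtain
\[
\varepsilon_0=0\,,\qquad
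\varepsilon_k\leq k\left(\varepsilon_{k-2}+\frac{2(2k)^{k/2}}{d}\right).
\]
Induction gives $\varepsilon_k\leq2(2k)^{k/2+1}/d$.\qed

\subsection{Proof of Theorem~\ref{th:main}}

The zero mean, and property (a) in each row of Table~\ref{tab:cases}, are read off
from Lemma~\ref{lem:cov}.

Next take $\Sigma_{jl}=\kappa\Tr[\rho_j\rho_l]/d$, with no assumption on the
overlaps, so that $\hat C_j=W(\rho_j)/\sqrt{\Tr[\rho_j^2]}$. The operator
$A=\sum_j\xi_j\rho_j/\sqrt{\Tr[\rho_j^2]}$ satisfies $W(A)=\xi\cdot\hat C$ and
$\Tr[A^2]=\Var[\xi\cdot\hat Z]$. By Lemmas~\ref{lem:char} and~\ref{lem:moments},
the errors in (b) and (c) are at most
\[
\frac{\big(\sum_j|\xi_j|\big)^2}{dp}\qquad\text{and}\qquad
\frac{2(2k)^{k/2+1}}{d\,p^{k/2}}\,,
\]
respectively. This proves the last assertion of the theorem, and the first row.

The matrices in the other two rows are also positive semidefinite. One is
diagonal, and the other is $\kappa/d$ times the Gram matrix of the operators
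$\rho_j-\id/d$, plus $\kappa/d^2$ times the identity. Each is obtained from
$\kappa\Tr[\rho_j\rho_l]/d$ by subtracting $\kappa/d^2$ from the off-diagonal
entries. This changes the correlations of $Z$ by at most $1/(dp)$. The
characteristic function of $\hat Z$ at a given $\xi$, and each moment of $\hat Z$,
are Lipschitz functions of the correlation matrix. They therefore change by
$\OC(1/(dp))$, and (b) and (c) persist.\qed

\clearpage
\appendix
\section*{Supplemental Information}

This SI contains the proofs of the two complements to Theorem~\ref{th:main}.
Supp.\ Info.~\ref{si:small} treats the small moments for orthogonal states, and
Supp.\ Info.~\ref{si:tv} treats arbitrary linear combinations.

\section{Proof of Theorem~\ref{th:small}}\label{si:small}

The states have orthogonal supports, so we can fix a basis in which all of them
are diagonal. Implied constants depend only on $k$. We iterate
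Lemma~\ref{lem:ibp} on monomials in the entries of $X$, in the spirit of the
orthogonality relations of Ref.~\cite{cm}.

\paragraph{The size of a monomial.}
Equation~\eqref{eq:ibp} is linear in $A$. We may thus take $A=\kb{b}{a}$ for
$\mathbb{U}(d)$, and its symmetric part for $\mathbb{O}(d)$. For a monomial $N$
this gives
\begin{equation}\label{eq:expand}
\E[X_{ab}N]=\frac1d\sum_{X_{a'b'}}
\E\big[\big(\Delta_{ab,a'b'}+(\kappa-1)\Delta_{ba,a'b'}\big)N'\big]\,,\qquad
\Delta_{ab,a'b'}=\delta_{ab'}\delta_{a'b}-X_{ab'}X_{a'b}\,.
\end{equation}
The sum runs over the factors $X_{a'b'}$ of $N$, with multiplicity, and $N'$ is
$N$ with that factor removed.

View a monomial $M$ as a multigraph with one edge $\{a,b\}$ for each factor
$X_{ab}$, loops included. If its connected components have $e_1,e_2,\dots$ edges,
define its weight as $w(M)=\sum_\nu\lceil e_\nu/2\rceil$. Each monomial on the
right of Eq.~\eqref{eq:expand} arises from $M=X_{ab}N$ by \emph{deleting} two edges
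with the same endpoints, or by \emph{rewiring} two edges among their endpoints.
Only the one or two components containing these edges are affected. We have
\[
\lceil x\rceil+\lceil y\rceil\geq\lceil x+y\rceil\geq\lceil x\rceil+\lceil y\rceil-1\,,
\]
with equality on the left if $x$ is an integer. So splitting a component never
lowers the weight, while merging two lowers it by at most one, and not at all if
one of them has an even number of edges. It follows that
\begin{itemize}
\item[(i)] a deletion or a rewiring lowers the weight by at most one;
\item[(ii)] a rewiring does not lower the weight if the component of $X_{ab}$ has
an even number of edges.
\end{itemize}
If $M$ has degree at most $k$, Eq.~\eqref{eq:expand} has at most $4k$ monomials on
the right, again of degree at most $k$. Starting from $|M|\leq1$, induction on $r$
and (i) give $|\E[M]|\leq(4k/d)^r$ whenever $w(M)\geq r$. In particular,
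\begin{equation}\label{eq:size}
\E[M]=\OC(d^{-w(M)})\,.
\end{equation}

\paragraph{Products of diagonal entries.}
Let $z_1,\dots,z_d$ be jointly Gaussian and centered, with
$\E[z_az_b]=\frac{\kappa}{d}(\delta_{ab}-\frac1d)$. For
$M=X_{a_1a_1}\cdots X_{a_ka_k}$ with $k$ even and $w=w(M)$, we claim that
\begin{equation}\label{eq:diag}
\E[M]=\E[z_{a_1}\cdots z_{a_k}]+\OC(d^{-w-1})\,.
\end{equation}
We use induction on $k$, the case $k=0$ being trivial. Let $M_t$ be $M$ without
its first and $t$-th factors. Equation~\eqref{eq:expand} reads
\begin{equation}\label{eq:diag-rec}
\E[M]=\frac{\kappa}{d}\sum_{t=2}^k
\E\big[(\delta_{a_1a_t}-X_{a_1a_t}X_{a_ta_1})M_t\big]\,.
\end{equation}
Fix $t$ and put $a=a_1$, $b=a_t$. We first show that
\begin{equation}\label{eq:replace}
\E[X_{ab}X_{ba}M_t]=\frac1d\,\E[M_t]+\OC(d^{-w})\,.
\end{equation}
Suppose that $a=b$, or that one of $a,b$ occurs an even number of times among
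$a_1,\dots,a_k$. Then $w(X_{ab}X_{ba}M_t)=w$ and $w(M_t)\geq w-1$, so both sides
are in $\OC(d^{-w})$ by Eq.~\eqref{eq:size}. In the remaining case,
$X_{ab}X_{ba}M_t$ has weight $w-1$, and the component of $X_{ab}$ has an even
number of edges. Expand it by Eq.~\eqref{eq:expand} at $X_{ab}$. Since $a\neq b$,
there is exactly one deletion, which removes $X_{ab}X_{ba}$ and contributes
$\frac1d\E[M_t]$. By (ii) and Eq.~\eqref{eq:size}, the rewirings contribute
$\frac1d\OC(d^{-(w-1)})$. This proves Eq.~\eqref{eq:replace}.

Equation~\eqref{eq:diag-rec} now becomes
\[
\E[M]=\sum_{t=2}^k\E[z_{a_1}z_{a_t}]\,\E[M_t]+\OC(d^{-w-1})\,.
\]
The Gaussian moments satisfy this recursion with no error, by
Eq.~\eqref{eq:isserlis}. By the induction hypothesis, $\E[M_t]$ differs from its
Gaussian counterpart by $\OC(d^{-w(M_t)-1})$. If $a_t=a_1$, then $w(M_t)=w-1$ and
the coefficient is in $\OC(d^{-1})$. Otherwise $w(M_t)\geq w-2$ and the
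coefficient is in $\OC(d^{-2})$. Either way the error is in $\OC(d^{-w-1})$, which
proves Eq.~\eqref{eq:diag}.

\paragraph{Orthogonal states.}
Since $C(\rho_j)=\sum_a(\rho_j)_{aa}X_{aa}$, the product
$C(\rho_{j_1})\cdots C(\rho_{j_k})$ is a convex combination of diagonal monomials
$M$. The supports are disjoint, so in each $M$ at least $2s$ indices have odd
multiplicity, and $w(M)\geq k/2+s$. Averaging Eq.~\eqref{eq:diag} gives
Eq.~\eqref{eq:small} with $Z_j$ replaced by $\sum_a(\rho_j)_{aa}z_a$.

These Gaussians have covariance $\frac{\kappa}{d}(\Tr[\rho_j\rho_l]-\frac1d)$,
which differs from $\Sigma$ only on the diagonal, by $\kappa/d^2$. In
Eq.~\eqref{eq:isserlis}, a pair of equal labels contributes $\OC(d^{-1})$ and a
pair of distinct labels contributes $-\kappa/d^2$. Every pairing has at least $s$
pairs of the second kind. Passing to $\Sigma$ therefore changes the moment by
$\OC(d^{-k/2-s-1})$, and Eq.~\eqref{eq:small} follows.

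Finally, there are pairings with exactly $s$ pairs of distinct labels. Each has
sign $(-1)^s$ and modulus at least $p^{k/2}d^{-k/2-s}$, while all other pairings
contribute $\OC(d^{-k/2-s-1})$. This gives the assertion about the ratio.\qed

\section{Proof of Theorem~\ref{th:tv}}\label{si:tv}

We use the following standard bound of Stein~\cite[Lemma~2.4]{cgs}. Let
$\zeta\sim\NC(0,1)$. For every continuous $h:\mathbb{R}\to[0,1]$ there is a
continuously differentiable $f$ with
\[
f'(x)-xf(x)=h(x)-\E[h(\zeta)]\,,\qquad |f'|\leq2\,.
\]

Adding a multiple of $\id$ to $A$ does not change $C(A)$. After rescaling, we may
thus assume $\Tr[A]=0$ and $\Tr[A^2]=1$. By Eqs.~\eqref{eq:stein}
and~\eqref{eq:cov}, the variance of $W=W(A)$ is
\[
\sigma^2=1-\E[R]=\frac{d^2}{(d-1)(d+\kappa)}\geq\frac12\,.
\]
Applying Eq.~\eqref{eq:stein} to $x\mapsto f(x/\sigma)$ gives
\begin{equation}\label{eq:tv}
\big|\E[h(W/\sigma)]-\E[h(\zeta)]\big|
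=\frac{1}{\sigma^2}\Big|\E\big[(R-\E[R])f'(W/\sigma)\big]\Big|
\leq4\sqrt{\E[R^2]}\,.
\end{equation}
The supremum of the left side over $h$ is the total variation distance. This step
is an instance of the eigenfunction bound of Ref.~\cite{meckes-eigen}.

It remains to estimate
\[
\E[R^2]=\sum_{a,b,a',b'}\lambda_a\lambda_b\lambda_{a'}\lambda_{b'}\,
\E\big[|X_{ab}|^2|X_{a'b'}|^2\big]\,.
\]
By permutation invariance, the expectation depends only on which of the four
indices are equal, and there are $15$ such patterns. For each of them it is at
most $(16/d)^2$, by the Cauchy--Schwarz inequality and Eq.~\eqref{eq:entry} with
$k=4$. By inclusion--exclusion, the sum of
$\lambda_a\lambda_b\lambda_{a'}\lambda_{b'}$ over a given pattern is a linear
combination, with coefficients independent of $d$ and $A$, of
\[
\Tr[A]^4\,,\quad\Tr[A]^2\Tr[A^2]\,,\quad\Tr[A]\Tr[A^3]\,,\quad
\Tr[A^2]^2\,,\quad\Tr[A^4]\,.
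\]
The first three vanish and the last two lie in $[0,1]$. Hence $\E[R^2]$ is at most
an absolute constant times $d^{-2}$, and Eq.~\eqref{eq:tv} completes the proof.\qed

\end{document}
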